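# Stabilization of Age-Structured Competing Populations by a Shared Harvest: Exact Regions of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coexistence of mutually excluding age-structured populations has been stabilized by harvesting one species selectively. This work asks what can be achieved by a harvest that cannot tell the species apart. It considers $n\ge2$ species, each of which suppresses all the others equally and does not suppress itself. A change of input turns the dynamics into a moment problem. For inputs of unrestricted sign, this gives a dichotomy: either the initial state satisfies an explicit moment condition and can be steered exponentially to coexistence, or some species dies out under every input. Coexistence is stabilizable if and only if the intrinsic growth rates are pairwise distinct. In that case, backstepping from a maximum-entropy virtual control gives a smooth state feedback whose region of attraction is the entire moment region. If, in addition, the equilibrium harvest is positive, the states that nonnegative inputs can steer to coexistence form an open set. For fixed age distributions, this set is convex in the reciprocal abundances. A continuous nonnegative state feedback attracts all of it and makes the equilibrium locally exponentially stable.

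## 1 Introduction

Age-structured populations are modeled by integro-partial differential equations (IPDEs) with positive states, and they are typically controlled by removal. Removal is often indiscriminate: the outflow of a bioreactor carries away every strain at the same rate. If the strains exclude one another, their coexistence is exponentially unstable. One may then ask whether the shared removal rate can maintain coexistence, and from which initial states.

**Feedback control related work.** Karafyllis and Krstić [2] split a single age-structured population into an ordinary differential equation (ODE) and a stable integral delay equation (IDE). Shared harvesting of a predator–prey pair is treated in [3]. Veil, Krstić, McNamee and Sawodny [1] consider two competitors. They argue that a shared input controls the product of the densities but not their ratio, and therefore harvest one species only. They obtain a Lyapunov estimate of the region of attraction and propose more than two species as future work. Bargo and Simporé [4] treat cyclic networks of $N$ species, also by actuating one species. Krstić [5] notes that competition precludes global stabilization by positive harvesting. Without age structure, dilution feedback makes two chemostat species coexist [6], but there the mechanism is a crossing of nutrient uptake curves.

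**Contribution.** A shared input does not enter the equation for a ratio of densities. It does, however, set the total density, and with it the strength of competition relative to intrinsic growth. This indirect effect suffices for any number of species in the model (1) below.

- Theorem 1 determines exactly which states can be steered to coexistence by an input of unrestricted sign.
- Theorem 2 attains this region by an explicit backstepping feedback when the growth rates are distinct. Thus the obstruction to stabilization described in [1] holds precisely for equal growth rates, which is the case simulated there.
- Theorem 3 attains the largest region possible with nonnegative harvesting, for distinct growth rates and a positive equilibrium harvest. The key is that the constraint $u\ge0$ becomes convex in the moment formulation.

The tools are classical: the Bernoulli substitution, moment cones [7], the maximum-entropy solution of moment problems [8,9], backstepping [10], and the differentiability argument of Benveniste and Scheinkman [11]. Exponential families also appear in the solution of uncontrolled selection equations [12]. The reduction of shared harvesting to a moment problem, and the resulting regions and feedback laws, appear to be new.

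*Table 1. Comparison with related work.*

| Work | Species | Interaction | Actuation | Region of attraction |
|---|---|---|---|---|
| [3] | 2 | Predator–prey | Shared | Estimate |
| [1] | 2 | Competition | Selective | Estimate |
| Here | $n$ | Competition as in (1) | Shared | Exact and maximal |

*Organization.* Section 2 introduces the model and its moment form. Section 3 determines the controllable region, and Section 4 designs the backstepping feedback. Section 5 treats nonnegative harvesting. Section 6 gives closed-form examples.

## 2 Population Model

For $i=1,\dots,n$, $n\ge2$, and ages $a\in[0,A]$, the densities satisfy

$$
\begin{aligned}
\partial_a x_i+\partial_t x_i&=-x_i\Big[\mu_i(a)+u(t)+\sum_{j\ne i}P_j(t)\Big],\\
P_j(t)&=\int_0^A b_j(a)x_j(a,t)\,da,\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\,da .
\end{aligned}\tag{1}
$$

The kernels $\mu_i,k_i\in C^0$ and $b_i\in C^1$ are nonnegative, with $k_i,b_i\not\equiv0$. The quantity $P_j$ is called the *pressure* of species $j$. For $n=2$, (1) is the model of [1] with a shared input, except that $b_j$ is indexed by the species exerting the pressure. For $n\ge3$, it is an assumption that a species exerts the same pressure on all its rivals.

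The state space $\mathcal F$ consists of positive continuous profiles that satisfy the boundary condition, with the maximum norm. Solutions are understood along characteristics. Inputs are locally integrable and, until Section 5, of unrestricted sign. Species $i$ is said to *die out* if $\int_0^\infty\|x_i(\cdot,t)\|\,dt<\infty$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Equilibrium

The intrinsic growth rate $\zeta_i$ is the unique real solution of the Lotka–Sharpe equation
$$\int_0^A\tilde k_i(a)\,da=1,\qquad \tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i+\zeta_i)}.$$
The species are ordered so that $\zeta_1\le\dots\le\zeta_n$. Stationarity requires $u^*+\sum_{j\ne i}P_j=\zeta_i$ for all $i$. Hence the positive equilibria are parametrized by $w>\zeta_n$:

$$
P_i=\lambda_i:=w-\zeta_i,\qquad u^*=w-\sum_j\lambda_j,\qquad x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i+\zeta_i)},\tag{2}
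$$

where $x_i^*(0)$ is fixed by $\int_0^A b_ix_i^*=\lambda_i$. An equilibrium with $u^*>0$ exists exactly when $\sum_j(\zeta_n-\zeta_j)<\zeta_n$. From now on, one equilibrium is fixed, and $\Lambda=\operatorname{diag}(\lambda_i)$.

### 2.2 System Transformation

In (1), harvest and competition together act on each species as an age-independent dilution rate. The following result of [2] (see also [1, Section 2.2]) therefore applies species by species.

**Proposition 1 (System transformation [2]).** *Let $\mathcal S$ be the set of $\psi\in C^0([-A,0];(-1,\infty)^n)$ with*
$$\psi_i(0)=\int_0^A\tilde k_i(a)\psi_i(-a)\,da,\qquad \int_0^A\psi_i(-a)\int_a^A\tilde k_i(s)\,ds\,da=0 .$$
*The formula $x_i(a,t)=x_i^*(a)e^{\eta_i(t)}(1+\psi_i(t-a))$ identifies $\mathcal F$ homeomorphically with $\mathbb R^n\times\mathcal S$ and transforms (1) into*

$$
\dot\eta_i=u^*-u+\sum_{j\ne i}(\lambda_j-P_j),\qquad \psi_i(t)=\int_0^A\tilde k_i(a)\psi_i(t-a)\,da .\tag{3}
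$$

*Each $\psi_i(t)$ stays between the minimum and the maximum of its initial history. The histories $\psi_t$ satisfy $\|\psi_t\|\le Me^{-\sigma t}\|\psi_0\|$ for some $M,\sigma>0$.*

Extend $\psi\in\mathcal S$ to positive times by the IDE. With $\bar b_i=b_ix_i^*/\lambda_i$, define

$$
\beta_i(s;\psi)=1+\int_0^A\bar b_i(a)\psi_i(s-a)\,da,\qquad m_i(s;\psi)=\lambda_ie^{-\lambda_is}\beta_i(s;\psi).\tag{4}
$$

The function $\beta_i$ is $C^1$ in $s\ge0$, is bounded away from zero, and tends to $1$ exponentially. Both $\beta_i(\cdot\,;\psi)$, in the supremum norm, and $\beta_i'(0;\psi)$ are continuous and affine in $\psi$. Moreover,
$$\beta_i(s;\psi_t)=\beta_i(t+s;\psi_0),\qquad P_i(t)=\lambda_ie^{\eta_i(t)}\beta_i(t;\psi_0).$$
An omitted argument $\psi$ means $\psi_0$.

Next, introduce the reciprocal abundances and a new input,

$$
\xi_i=e^{-\eta_i},\qquad v=u+\sum_jP_j-w,\qquad g(t)=e^{-\int_0^tv}.
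$$

**Proposition 2 (Moment form).** *Fix the initial state. Inputs $u$ correspond one-to-one to positive, locally absolutely continuous functions $g$ with $g(0)=1$ such that $Z_i(t):=\xi_i(0)-\int_0^tm_ig>0$ for all $i$ and $t$. The correspondence is*

$$
\xi_i=\frac{e^{\lambda_it}Z_i}{g},\qquad P_i=\frac{m_ig}{Z_i},\qquad u=w-\frac{\dot g}{g}-g\sum_j\frac{m_j}{Z_j}.\tag{5}
$$

*No species dies out if and only if*

$$
\int_0^\infty m(t)g(t)\,dt=\xi(0).\tag{6}
$$

*In that case, with $\bar\xi(\psi):=\int_0^\infty m(s;\psi)\,ds$ and $C$ locally bounded in $\psi_0$,*

$$
|\xi(t)-\bar\xi(\psi_t)|\le C\sup_{s\ge t}\Big|\frac{g(s)}{g(t)}-1\Big|,\qquad |\bar\xi(\psi_t)-\mathbf 1|\le Ce^{-\sigma t}\|\psi_0\|.\tag{7}
$$

*Proof.* Since $\dot\eta_i\le\zeta_i-u$, the pressures are bounded on bounded intervals, so solutions are global. The ODE in (3) reads $\dot\eta_i=P_i-\lambda_i-v$, that is,

$$
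\dot\xi=\Lambda(\xi-\beta)+v\xi .\tag{8}
$$

Multiplying the $i$th equation by $e^{-\lambda_it}g$ and integrating gives (5). Conversely, (5) defines a positive solution of (8) for any $g$ as stated.

Both $\|x_i\|$ and $P_i$ are comparable to $e^{\eta_i}$, and $\int_0^tP_i=\ln(Z_i(0)/Z_i(t))$. Hence species $i$ dies out exactly when $Z_i(\infty)>0$, which gives (6). Under (6),
$$\xi(t)=\int_0^\infty m(s;\psi_t)\frac{g(t+s)}{g(t)}\,ds,$$
and (7) follows. □

## 3 Controllable Region

Let $p_i(t)$ be the pressure that species $i$ would exert at time $t$ if it grew from its initial profile with no harvest and no rivals. It is a linear functional of that profile, and $p_i(t)=e^{wt}m_i(t)/\xi_i(0)$. Define

$$
\mathcal R=\Big\{x_0\in\mathcal F:\ \sum_i\ell_i>0\ \text{ for every }\ell\in\mathbb R^n\text{ with }\ell\cdot p\ge0\text{ on }[0,\infty),\ \ell\cdot p\not\equiv0\Big\}.\tag{9}
$$

This set depends neither on the chosen equilibrium nor on a common scaling of all the densities.

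**Theorem 1.** *For inputs of unrestricted sign, the following are equivalent:*

*(a) $x_0\in\mathcal R$;*

*(b) under some input, no species dies out;*

*(c) under some bounded continuous input, $x(t)\to x^*$ exponentially.*

*If $x_0\notin\mathcal R$, then under every input that is bounded below, some density tends to zero. If two growth rates coincide, then $x^*$ is not an interior point of $\mathcal R$, so it cannot be stabilized.*

*Proof.* After rescaling $\ell$, (a) says that $\ell\cdot\xi(0)>0$ whenever $\ell\cdot m\ge0$ and $\ell\cdot m\not\equiv0$. Let $\mathcal C(\psi)$ be the convex cone generated by $\{m(t;\psi):t\ge0\}$. Then

$$
\mathcal R=\{(\xi,\psi):\ \xi\in\operatorname{ri}\mathcal C(\psi)\},\tag{10}
$$

where ri is the relative interior. For $\xi$ in the span of $\mathcal C$, this is the separation theorem. For $\xi$ outside the span, (a) fails with $\ell$ equal to the first unit vector plus a large vector orthogonal to the span.

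Clearly (c) implies (b), and (b) implies (a) by (6).

Assume (a). Let $\mathcal M$ be the set of vectors $\int_0^\infty mg$, where $g$ is positive, $C^1$, eventually constant, and $g(0)=1$. This set is convex and lies in the closure of $\mathcal C$. Taking for $g$ a small constant plus narrow bumps approximates every finite nonnegative combination of values of $m$. Hence $\mathcal M$ and $\mathcal C$ have the same closure, and so the same relative interior [13, Cor. 6.3.1]. Thus some such $g$ solves (6). By (7) the state converges exponentially, and the input in (5) is continuous and bounded.

If $x_0\notin\mathcal R$, some $e^{\eta_i}$ is integrable. If $u$ is bounded below, then $\dot\eta_i$ is bounded above, so $e^{\eta_i(t)}\le C\int_{t-1}^te^{\eta_i}\to0$.

Finally, if $\zeta_i=\zeta_j$ with $i\ne j$ and $\psi_0=0$, then $m_i=m_j$. In this case (6) forces $\eta_i(0)=\eta_j(0)$. □

## 4 Control Design

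The last statement of Theorem 1 shows that the following assumption is necessary for stabilization. It is in force in Sections 4 and 5.

**Assumption 1 (Distinct growth rates).** $\zeta_1<\dots<\zeta_n$.

For $i<n$, set $\delta_i=\zeta_n-\zeta_i>0$, $\Delta=\operatorname{diag}(\delta_i)$, and

$$
y_i=\frac{\xi_i}{\xi_n},\qquad r_i(s;\psi)=\frac{m_i(s;\psi)}{m_n(s;\psi)} .
$$

Condition (6) says that $m_ng/\xi_n$ is a probability density on $[0,\infty)$ under which $r$ has mean $y$. The value of this density at $s=0$ is $P_n$. At the equilibrium, the density is $\lambda_ne^{-\lambda_ns}$. The design selects the density with the required mean that is closest to this one in relative entropy [8], and uses its value at $s=0$ as a virtual control for $P_n$.

To this end, define for $d\in\mathbb R^{n-1}$

$$
\Phi(d,\psi)=\ln\int_0^\infty\lambda_ne^{-\lambda_ns+d\cdot r(s;\psi)}\,ds,\qquad \kappa(d,\psi)=\lambda_ne^{d\cdot r(0;\psi)-\Phi(d,\psi)} .
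$$

The backstepping coordinates $(d,z)$ are given by

$$
\nabla_d\Phi(d,\psi)=y,\qquad z=\ln(P_n/\kappa).\tag{11}
$$

**Lemma 1.** *The set $\mathcal R$ is open, and $(\eta,\psi)\mapsto(d,z,\psi)$ is a diffeomorphism of $\mathcal R$ onto $\mathbb R^n\times\mathcal S$. It maps the equilibrium to the origin. The matrix $\Sigma:=\nabla_d^2\Phi$ is positive definite.*

*Proof.* Since $r_i(s)\sim(\lambda_i/\lambda_n)e^{-\delta_is}$ as $s\to\infty$, the functions $1,r_1,\dots,r_{n-1}$ are linearly independent. By (10), a state is therefore in $\mathcal R$ exactly when $y$ is interior to the convex hull of the bounded curve $r$.

Consider a compactly supported measure that lies in no hyperplane. Its log-Laplace transform has a positive definite Hessian, and the gradient is a bijection onto the interior of the convex hull of the support [9, Thm. 9.2]. Apply this to the image of $\lambda_ne^{-\lambda_ns}ds$ under $r$. It shows that

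$$
\xi_n=\frac{\lambda_n\beta_n(0;\psi)}{\kappa e^{z}},\qquad \xi_i=\xi_n\,\partial_{d_i}\Phi\quad(i<n)
$$

defines a bijection from $\mathbb R^n\times\mathcal S$ onto $\mathcal R$. This map is smooth, and its derivative in $(d,z)$ is invertible. The set $\mathcal S$ is open in a Banach space, so the inverse function theorem applies. Finally, $\nabla_d\Phi(0,0)=\mathbf 1$ and $\kappa(0,0)=\lambda_n$. □

In what follows, $r^0=r(0;\psi)$ and $q=\Sigma^{-1}(y-r^0)$ are evaluated at the current state, as is

$$
f=(P_n-\kappa)(1+q^\top\Sigma q)+\frac{\beta_n'(0;\psi)}{\beta_n(0;\psi)}-d\cdot r'(0;\psi).
$$

**Lemma 2.** *Along solutions in $\mathcal R$,*

$$
\dot d=-\Delta d+\kappa(e^z-1)q,\qquad \dot z=f-v .\tag{12}
$$

*Proof.* From $\dot\eta_i=P_i-\lambda_i-v$ and $y_iP_i=P_nr_i^0$,

$$
\dot y=\Delta y+P_n(y-r^0).\tag{13}
$$

Since $r(s;\psi_t)=e^{\Delta t}r(t+s;\psi_0)$, the variable $\tilde d=e^{\Delta t}d$ gives

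$$
\Phi(d,\psi_t)=F(t,\tilde d):=\ln\int_t^\infty\lambda_ne^{-\lambda_n(s-t)+\tilde d\cdot r(s;\psi_0)}\,ds,\qquad \kappa=\lambda_ne^{\tilde d\cdot r(t;\psi_0)-F}.
$$

Direct differentiation yields
$$\partial_tF=\lambda_n-\kappa,\qquad \partial_t\nabla F=\kappa e^{-\Delta t}(y-r^0),\qquad \nabla^2F=e^{-\Delta t}\Sigma e^{-\Delta t}.$$
Differentiating the identity $\nabla F(t,\tilde d)=e^{-\Delta t}y$ and using (13) gives $\dot{\tilde d}=(P_n-\kappa)e^{\Delta t}q$. This is the first equation in (12). Next,

$$
\begin{aligned}
\frac{d}{dt}\ln\kappa&=\dot{\tilde d}\cdot\big(r(t;\psi_0)-\nabla F\big)+\tilde d\cdot r'(t;\psi_0)-\partial_tF\\
&=-(P_n-\kappa)q^\top\Sigma q+d\cdot r'(0;\psi_t)+\kappa-\lambda_n .
\end{aligned}
$$

Subtracting this from $\frac{d}{dt}\ln P_n=P_n-\lambda_n-v+\beta_n'(t)/\beta_n(t)$ gives the second equation. □

**A Backstepping Feedback Design.** With the function $\omega(z)=e^z-1-z$ used in [1], consider the Lyapunov functional and the feedback law

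$$
V=\tfrac12|d|^2+\omega(z),\qquad u=w-\sum_jP_j+f+\kappa\,d^\top q+cz,\quad c>0 .\tag{14}
$$

**Theorem 2.** *Under Assumption 1, the feedback (14) is smooth on $\mathcal R$, and the following hold.*

1. *For every $x_0\in\mathcal R$, the closed loop has a unique global solution. It stays in $\mathcal R$ and satisfies $V(t)\le e^{-\min\{2\delta_{n-1},c\}t}V(0)$.*
2. *The equilibrium is locally exponentially stable in the norm $|\eta|+\|\psi\|$. Its region of attraction is $\mathcal R$, and no controller has a larger one.*
3. *Along each solution, $u$ is bounded and tends to $u^*$. If $u^*>0$, it remains positive for initial states near $x^*$.*

*Proof.* For fixed $\psi_0$, the closed loop is an ODE on $\mathbb R^n$ that is smooth in $(d,z)$ and continuous in $t$. Its second equation is $\dot z=-\kappa d^\top q-cz$. The cross terms in $\dot V$ cancel, and $z(e^z-1)\ge\omega(z)$, so

$$
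\dot V=-d^\top\Delta d-cz(e^z-1)\le-\min\{2\delta_{n-1},c\}\,V .
$$

Since $V$ is radially unbounded in $(d,z)$, Claim 1 follows.

Hence $(d,z,\psi)\to0$ exponentially. The functional $V$ is locally quadratic, and the map of Lemma 1 is bi-Lipschitz near the origin. This gives local exponential stability, and maximality follows from Theorem 1. Claim 3 holds because (14) is continuous and equals $u^*$ at the equilibrium. □

The age distributions enter (12) only through $\kappa$, $q$ and $f$. Consequently, they need not be treated as disturbances, and no smallness of $\psi$ is required.

## 5 Stability With Nonnegative Harvesting

Away from the equilibrium, (14) may take negative values. Assume now that $u^*>0$. Let $\mathcal R_+\subset\mathcal R$ be the set of initial states from which some input $u\ge0$ achieves $x(t)\to x^*$.

Call a positive, locally absolutely continuous function $g$ *admissible* for $(\xi,\psi)$ if

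$$
g(0)=1,\qquad\int_0^\infty mg=\xi,\qquad \dot g+\sum_j m_j\frac{g^2}{Z_j}\le wg\ \text{ a.e.},\qquad Z_j(t)=\int_t^\infty m_jg .\tag{15}
$$

By Proposition 2, admissible functions correspond exactly to nonnegative inputs under which no species dies out. Each $Z_j$ is linear in $g$, and $g^2/Z$ is jointly convex. Hence **the constraints (15) are convex in $(g,\xi)$**.

Fix $\gamma>u^*/(n-1)$ and define

$$
J(g)=\frac12\int_0^\infty e^{\gamma t}\frac{\dot g^2}{g}\,dt=\frac12\int_0^\infty e^{\gamma t}gv^2\,dt,\qquad W(\xi,\psi)=\inf_{g\text{ admissible}}J(g).
$$

The cost $J$ is convex, so $W$ is convex in $\xi$. Concatenation of inputs gives, for every $u\ge0$ on $[0,T]$,

$$
W(x_0)\le\frac12\int_0^Te^{\gamma t}gv^2\,dt+e^{\gamma T}g(T)\,W(x(T)),\tag{16}
$$

with equality along a minimizer. Two lemmas prepare the feedback.

**Lemma 3.** *If $g$ is admissible and $J(g)<\infty$, then $g$ has a positive limit and $|\xi(t)-\bar\xi(\psi_t)|=o(e^{-\gamma t/2})$. The function $W$ is lower semicontinuous. Wherever $W$ is finite, the minimizer exists and is unique.*

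*Proof.* Write $J=2\int_0^\infty e^{\gamma t}\big((\sqrt g)'\big)^2dt$, and let $J_t$ be the part of this integral beyond $t$. By Cauchy–Schwarz,

$$
\big|\sqrt{g(s)}-\sqrt{g(t)}\big|\le\sqrt{J_t/(2\gamma)}\;e^{-\gamma t/2},\qquad s\ge t .\tag{17}
$$

Thus $g$ has a limit $g_\infty$. By (5), the condition $u\ge0$ says that $ge^{-wt}/\prod_jZ_j$ is nonincreasing. Since $Z_j(t)\le Ce^{-\lambda_jt}\sup_{s\ge t}g(s)$, equation (2) gives

$$
g(t)\le Ce^{u^*t}\Big(\sup_{s\ge t}g(s)\Big)^n ,\tag{18}
$$

with $C$ locally bounded in the initial state.

Suppose that $g_\infty=0$. Then $g\le Ce^{-\gamma t}$ by (17). Put $\alpha=u^*/(n-1)\in(0,\gamma)$ and $H(t)=\sup_{s\ge t}e^{\alpha s}g(s)$. The function $H$ is continuous, $H(0)\ge1$, and $H\to0$, so it takes arbitrarily small positive values. But (18) gives $H\le CH^n$, a contradiction. Hence $g_\infty>0$, and the stated rate follows from (7) and (17). This argument for $g_\infty>0$ used only $g\ge0$, $g(0)=1$, $J(g)<\infty$ and (18).

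Now let $(\xi^\nu,\psi^\nu)\to(\xi,\psi)$, and let $g^\nu$ be admissible for $(\xi^\nu,\psi^\nu)$ with convergent costs. Along a subsequence, $(\sqrt{g^\nu})'$ converges weakly in $L^2(e^{\gamma t}dt)$. By (17), $g^\nu$ then converges uniformly to some $g\ge0$, and $J(g)\le\lim J(g^\nu)$.

The limit satisfies (18), so $g_\infty>0$. Also $ge^{-wt}$ is nonincreasing, so $g>0$ everywhere. The moment equations and the monotonicity of $ge^{-wt}/\prod_jZ_j$ pass to the limit. Hence $g$ is admissible, which proves existence and lower semicontinuity.

Equality in the convexity inequality for $\dot g^2/g$ forces two minimizers to have the same $\dot g/g$. Since both start at $1$, they coincide. □

**Lemma 4.** *The set $\mathcal R_+$ equals $\{W<\infty\}$ and is open. On it, $W$ and $\nabla_\xi W$ exist and are continuous. In a neighborhood $\mathcal N$ of the equilibrium,*

$$
W(\xi,\psi)\le C|\xi-\bar\xi(\psi)|^2 .\tag{19}
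$$

*Proof.* **Local bound.** By Assumption 1, there are $\phi_1,\dots,\phi_n\in C_c^1(0,1)$ for which the matrix $\big[\int m_i(s;0)\phi_j(s)\,ds\big]$ is invertible. Near the equilibrium, (6) therefore has a solution $g=1+\sum_j\theta_j\phi_j$ with $|\theta|\le C|\xi-\bar\xi(\psi)|$. By (5) and (7), its input is uniformly close to $u^*>0$. Hence $g$ is admissible, and (19) follows.

**Domain.** If $W(x_0)<\infty$, then $x_0\in\mathcal R_+$ by Lemma 3 and (7). Conversely, if $x_0\in\mathcal R_+$, some input $u\ge0$ leads into the open set $\mathcal N$ at a time $T$. For large $K$, the bounded input $\min\{u,K\}$ does the same from every state near $x_0$. By (16) and (19), $W$ is finite near $x_0$.

**Continuity.** Apply the optimal input of $x_0$ on $[0,T]$ to nearby states, with $T$ so large that $x(T)\in\mathcal N$. By (16) and (19),

$$
\limsup_{x\to x_0}W(x)\le W(x_0)+Ce^{\gamma T}g(T)\,|\xi(T)-\bar\xi(\psi_T)|^2 .
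$$

The last term tends to zero as $T\to\infty$, by Lemma 3. Together with lower semicontinuity, this proves continuity.

**Differentiability.** Along the optimal solution from $x_0$, the pressures converge to $\lambda$. Also $v\in L^2(0,\infty)$, because $g$ is bounded away from zero. Hence the set $E=\{t:u(t)\ge u^*/2\}$ has a complement of finite measure.

The linearization of (3) along this solution has state matrix $\operatorname{diag}(P)-\mathbf 1P^\top$ and input vector $-\mathbf 1$. Consider its controllability Gramian on $[T,T+1]$, with inputs supported in $E$. As $T\to\infty$, it converges to the Gramian of the pair $(\Lambda-\mathbf 1\lambda^\top,\mathbf 1)$ on a unit interval. This pair is feedback equivalent to $(\Lambda,\mathbf 1)$, whose controllability matrix is an invertible Vandermonde matrix.

For large $T$, there are therefore bounded functions $\chi_1,\dots,\chi_n$, supported in $E\cap[T,T+1]$, with the following property. Under the input $u+\sum_j\theta_j\chi_j$, the map $\theta\mapsto\eta(T+1)$ has an invertible derivative at $\theta=0$. The implicit function theorem gives a $C^1$ function $\theta(\xi)$ that keeps $\eta(T+1)$ unchanged when the initial value $\xi$ is varied slightly. The modified input is still nonnegative.

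With this input and the horizon $T+1$, the right side of (16) is a $C^1$ function of $\xi$. It majorizes $W(\cdot,\psi_0)$ and touches it at $x_0$. A convex function with such a majorant is differentiable at the point of contact [11].

Finally, if differentiable convex functions converge pointwise on an open convex set to a differentiable function, their gradients converge locally uniformly [13, Thm. 25.7]. Thus $\nabla_\xi W$ is jointly continuous. □

**Theorem 3.** *Let Assumption 1 hold, let $u^*>0$ and $\gamma>u^*/(n-1)$, and consider the feedback*

$$
u=\max\Big\{0,\ w-\sum_jP_j+W-\xi\cdot\nabla_\xi W\Big\}.\tag{20}
$$

*Then the following hold.*

1. *The set $\mathcal R_+$ is an open neighborhood of $x^*$. For each $\psi$, its section is convex in $\xi=(e^{-\eta_1},\dots,e^{-\eta_n})$.*
2. *The feedback (20) is continuous on $\mathcal R_+$. From every $x_0\in\mathcal R_+$, the closed loop has a unique solution, which is global and converges exponentially to $x^*$. No nonnegative controller has a larger region of attraction.*
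3. *The equilibrium is locally exponentially stable in the norm $|\eta|+\|\psi\|$, with rate at least $\min\{\gamma/2,\sigma\}$.*

*Proof.* **Claim 1: Geometry.** This follows from Lemma 4 and the convexity of $W$ in $\xi$.

**Claim 2: Closed-loop solutions.** Continuity follows from Lemma 4. Fix $\psi_0$, put $U(t,\xi)=W(\xi,\psi_t)$, and define

$$
\mathcal H(v)=\tfrac12v^2+(\gamma-v)U+\nabla_\xi U\cdot\big[\Lambda(\xi-\beta(t))+v\xi\big].
$$

The constraint $u\ge0$ means $v\ge\sum_jP_j-w$. On this half-line, $\mathcal H$ has a unique minimizer $v^\circ$, which corresponds to (20). The minimum $\mathcal H^\circ$ is continuous in $(t,\xi)$.

Apply (16) from $(t,\xi)$ over $[t,t+\tau]$, with $g(t)=1$, for a fixed locally square-integrable input. By (8) and the continuity of $U$ and $\nabla_\xi U$, its right side equals

$$
U(t+\tau,\xi)+\int_t^{t+\tau}\big[\mathcal H(v(s))+o(1)\,(1+v(s)^2)\big]\,ds .
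$$

Here $\mathcal H$ is frozen at $(t,\xi)$, and $o(1)$ is uniform in $s$ as $\tau\to0$.

For the constant input given by (20) at $(t,\xi)$, the integral is $\tau\mathcal H^\circ+o(\tau)$. For the optimal input, (16) is an equality and the integral is at least $\tau\mathcal H^\circ-o(\tau)$. This lower bound holds because $v(s)\ge\sum_jP_j(t)-w-o(1)$ and $\mathcal H$ grows quadratically.

Hence the right derivative of $U$ in $t$ exists and equals the continuous function $-\mathcal H^\circ$. It follows that $U$ is $C^1$ and, along any solution in $\mathcal R_+$,

$$
\frac{d}{dt}\big(e^{\gamma t}gU\big)+\tfrac12e^{\gamma t}gv^2=e^{\gamma t}g\,\big[\mathcal H(v)-\mathcal H^\circ\big].\tag{21}
$$

Along the optimal solution, the left side of (21) vanishes, so $v=v^\circ$ almost everywhere. The optimal solution therefore solves the closed loop, and it converges exponentially by Lemma 3 and (7).

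Conversely, take any closed-loop solution on $[0,T]$ and continue it optimally. By (21), its cost is $W(x_0)$. By Lemma 3, it coincides with the optimal solution, which proves uniqueness. Maximality holds by the definition of $\mathcal R_+$.

**Claim 3: Exponential stability.** Near the equilibrium, (19) gives $\sqrt{W(x_0)}\le C(|\eta(0)|+\|\psi_0\|)$. By (17), $g$ then stays near $1$, and

$$
\sup_{s\ge t}\Big|\frac{g(s)}{g(t)}-1\Big|\le C\sqrt{W(x_0)}\,e^{-\gamma t/2}.
$$

The claim follows from (7) and Proposition 1. □

The two regions are related as follows. For fixed $\lambda_i$, $\tilde k_i$ and $\bar b_i$, system (3) depends on the input only through $u-u^*$. The inputs in Theorem 1(c) are bounded. Hence $\mathcal R_+$ increases to $\mathcal R$ as $u^*\to\infty$, that is, as all growth rates are raised by a common amount.

## 6 Examples

The examples evaluate $\mathcal R$. This is the exact region for inputs of unrestricted sign and an outer bound for nonnegative inputs.

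**Two species.** If $\zeta_1<\zeta_2$, then $p_1/p_2\to0$, and (10) becomes

$$
\mathcal R=\{x_0:\ p_1(t)>p_2(t)\text{ for some }t\ge0\}.
$$

Coexistence can be reached exactly when the slower species, growing alone, would at some instant exert more pressure than the faster one growing alone.

**Identical species.** If $n=2$ and $\zeta_1=\zeta_2$, then $x_0\in\mathcal R$ exactly when $p_1-p_2$ takes both signs or vanishes identically. For $\psi=0$, only the line $\eta_1=\eta_2$ remains.

Age transients enlarge this set. Take $\psi_2=0$ and $\psi_1$ with $\beta_1(0)\ne1$. Such a $\psi_1$ exists unless $\bar b_1(a)$ is proportional to $\int_a^A\tilde k_1$. In particular, it exists for the kernels simulated in [1], which have $b_i(0)=0$. Every state with $\inf\beta_1<e^{\eta_2-\eta_1}<\sup\beta_1$ is then interior to $\mathcal R$. So an open set of states can be steered to an equilibrium that cannot be stabilized.

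**Equally spaced growth rates.** Let $\zeta_{n-j}=\zeta_n-j\delta$ with $\delta>0$, and let $\psi=0$. By (10), $x_0\in\mathcal R$ exactly when
$$\big(P_n/P_{n-1},\dots,P_n/P_1\big)$$
is interior to the convex hull of the curve $(\tau,\dots,\tau^{n-1})$, $0\le\tau\le1$. This is the Hausdorff moment problem, which is decided by Hankel determinants [7]. For $n=3$, the conditions are $P_1>P_2$ and $P_2^2>P_1P_3$.

**Many species.** Although any number of species can be stabilized, the margin is exponentially small in $n$ when the equilibrium pressures are comparable.

**Proposition 3.** *Let Assumption 1 hold and $K=\lambda_1/\lambda_n$. There is a state outside $\mathcal R$ with $\psi=0$ and $|\eta_i|=\rho$ for all $i$, where*

$$
\tanh\rho\le2\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{n-1}.
$$

*Proof.* Put $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ and $L=\sum_i|\ell_i|$. By partial fractions, $\ell\cdot m$ is the convolution of the densities $\lambda_ie^{-\lambda_it}$. It is therefore nonnegative and not identically zero.

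By Lagrange interpolation, $\sum_i\ell_iQ(\lambda_i)=Q(0)$ for polynomials $Q$ of degree less than $n$. Taking $Q=1$ gives $\sum_i\ell_i=1$. Taking the Chebyshev polynomial $T_{n-1}$ rescaled to $[\lambda_n,\lambda_1]$ gives

$$
L\ge T_{n-1}\Big(\frac{K+1}{K-1}\Big)\ge\frac12\left(\frac{\sqrt K+1}{\sqrt K-1}\right)^{n-1},
$$

and in particular $L>1$. Choose $\tanh\rho=1/L$ and $\eta_i=\rho\operatorname{sgn}\ell_i$. Then $\ell\cdot\xi=\cosh\rho-L\sinh\rho=0$, so the state is not in $\mathcal R$. □

For $\lambda=(n,\dots,2,1)$, the proof gives $L=2^n-1$. With ten species, a perturbation of about $0.1\%$ in the abundances already makes the loss of a species unavoidable.

## 7 Conclusion

In the model (1), a shared harvest stabilizes coexistence exactly when the intrinsic growth rates are distinct. For inputs of unrestricted sign, the largest region of attraction is given by a moment cone and is attained by backstepping. For nonnegative inputs and a positive equilibrium harvest, it is attained by a feedback computed from a convex program. Both laws use the full age profiles, and neither imposes an upper bound on the harvest. Output feedback, such upper bounds, and general interaction matrices for three or more species are not treated here.
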